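# When Do Probabilities Shorten Proofs About Certainty?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Halpern showed that the standard modal logics of knowledge and belief remain sound and complete when "knows" is read as "assigns probability 1." We ask whether this reading changes the length of proofs. We compare a finitely axiomatized modal system containing KD with its extension by the Fagin–Halpern–Megiddo axioms for linear inequalities between probabilities, counting repeated subformulas once. For KD, T, KD4, S4, KD5, and S4.2, there are statements about certainty that have probabilistic proofs of size polynomial in $N$, but whose modal proofs need $2^{N^{1/3-o(1)}}$ lines. Conversely, probabilities can always be eliminated from the proof of a statement about certainty at exponential cost. The cost is polynomial if each agent's logic is transitive and of bounded width, as KD45, S5, and S4.3 are. For KD45 agents it stays polynomial when uniformity and Miller's principle are added, provided the modal system proves two qualitative consequences of that principle. We obtain a dichotomy between polynomial simulation and exponential speed-up for Halpern's logics of certainty, and for all finitely axiomatized extensions of KD4 that are cofinal subframe logics or have finite depth.

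## 1 Introduction

Whether a reasoner needs numerical probabilities is an old question in artificial intelligence [MH69]. For statements about *certainty*, that is, probability 1, Halpern [Hal89] gave a precise answer. The worlds of positive probability behave like the accessible worlds of a knowledge structure. As a result, the valid statements about certainty are the theorems of a familiar modal logic, such as KD45, S4, or S5, depending on what is assumed about the supports. Anything of this kind that can be proved with numbers can also be proved without them.

This leaves open how long the proof without numbers must be. A probabilistic proof may add and compare probabilities strictly between 0 and 1, although none appears in its conclusion. We show that this can save an exponential amount of work, and we determine, for a broad class of logics, exactly when it does. No complexity-theoretic assumption is used.

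We first exhibit statements about certainty that have polynomial-size probabilistic proofs, but need $2^{N^{1/3-o(1)}}$ lines in KD, T, KD4, S4, KD5, and S4.2. The short proofs use small coefficients and no nested probabilities.

We then show how to remove the probabilities from a proof. The method applies to every finitely axiomatized modal system containing KD, with any number of agents, even if the system is not complete for any class of frames. In general its cost is exponential. The cost is polynomial if each agent satisfies positive introspection and there is a fixed bound on the number of mutually inaccessible worlds that he considers possible. This covers KD45, S5, and S4.3, with any further axioms. For KD45 agents, a variant of the method also removes uniformity and Miller's principle, and so applies to arguments from a common prior. Among the logics of certainty in [Hal89], probabilities give an exponential speed-up exactly when positive or negative introspection is missing.

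Several earlier results are close to ours. Hrubeš [Hru07, Hru09] proved exponential lower bounds for modal proofs by extracting monotone circuits from them. Our lower bound adapts his method and uses the recent bound for perfect matching of Cavalar et al. [CGRSS25]. The choice of matching is suggested by work of de Oliveira Oliveira and Pudlák [OP19], who used it to separate monotone linear programs from monotone circuits. Jeřábek [Jer09] studied a different addition to modal systems, the substitution rule. He showed that it gives an exponential speed-up for transitive logics of unbounded branching, and none for many logics of bounded width. We owe to that work the relevance of width and the idea of describing selected worlds by small modal circuits. Our translation has the sign rule of lexicographic probability [BBD91]. Ibeling et al. [IIMM23] compare qualitative and quantitative probability logics in terms of axiomatizability and computational complexity. We know of no earlier comparison of the lengths of modal and probabilistic proofs.

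Sections 2 and 3 define the two kinds of proof. Section 4 establishes the speed-up, and Section 5 gives the elimination theorems. Section 6 treats Miller's principle. Section 7 combines the results into a classification, and Section 8 says what remains open.

## 2 Proofs about knowledge

The language $\mathcal L^K$ is built from primitive propositions using $\neg$, $\wedge$, and operators $K_1,\dots,K_n$. We write $\Diamond_i$ for $\neg K_i\neg$, and drop the subscript when the agent is understood. A *frame* consists of a set of worlds and an accessibility relation $\mathcal K_i$ for each agent. We say that $x$ *sees* the worlds in $\mathcal K_i(x)$. A *structure* is a frame with a truth assignment at each world.

A *modal system* $A$ has finitely many axiom schemes and two rules, modus ponens and necessitation (from $\varphi$ infer $K_i\varphi$). We require the schemes to include a complete set for propositional logic and, for each agent,

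**K** $(K_i\varphi\wedge K_i(\varphi\Rightarrow\psi))\Rightarrow K_i\psi$

**D** $\neg K_i\mathit{false}$.

We also consider the following schemes.

**T** $K_i\varphi\Rightarrow\varphi$

**4** $K_i\varphi\Rightarrow K_iK_i\varphi$

**5** $\neg K_i\varphi\Rightarrow K_i\neg K_i\varphi$

$\mathbf{BW}_k$ $\ \bigwedge_{j=0}^k\Diamond_i\varphi_j\Rightarrow\bigvee_{j\ne l}\Diamond_i(\varphi_j\wedge(\varphi_l\vee\Diamond_i\varphi_l))$

$\mathbf{Def}(h,i)$ $\ K_h\varphi\Rightarrow K_hK_i\varphi$ and $K_h(K_i\varphi\Rightarrow\varphi)$.

The schemes **D**, **T**, **4**, and **5** correspond to serial, reflexive, transitive, and Euclidean relations. The *bounded width* scheme $\mathbf{BW}_k$ says that no world sees $k+1$ distinct worlds none of which sees another. The pair $\mathbf{Def}(h,i)$ says that $y\in\mathcal K_h(x)$ implies $y\in\mathcal K_i(y)\subseteq\mathcal K_h(x)$. The systems KD45, S5, and S4.3 all prove **4** and $\mathbf{BW}_1$.

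The *size* of a proof is the number of distinct subformulas occurring in it. Thus formulas are stored as circuits, and our systems are polynomially equivalent to extended Frege systems [Jer09, Jer20]. We use two standard facts about such systems without further comment. A propositional case analysis with polynomially many cases has polynomial size. So do proofs of the basic laws of addition, multiplication, and order for integers in binary [Coo75, Kra95]. In both cases the proofs can be written down in polynomial time.

The next lemma allows us to check modal steps semantically.

**Lemma 2.1:** *Fix some schemes from the list above that are provable in $A$, and fix formulas $\chi_1,\dots,\chi_r,\chi$. Suppose that, in every structure satisfying the corresponding frame conditions, $\chi$ holds everywhere if all the $\chi_j$ do. Then every substitution instance of $\chi$ can be derived in $A$ from the corresponding instances of the $\chi_j$, with a constant number of additional subformulas.*

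**Proof:** The schemes are Sahlqvist formulas, so their canonical frame satisfies the frame conditions [BRV01]. The maximal consistent sets containing everything derivable from the $\chi_j$ by these schemes and the two rules form a generated substructure of the canonical structure. The $\chi_j$ hold throughout it, so $\chi$ does too. Hence $\chi$ is derivable. Fix one derivation in $A$ and substitute into it. ∎

## 3 Proofs about probability

The language $\mathcal L^P$ [FHM90, FH94] has, in place of the operators $K_i$, the *$i$-weight formulas*
$$a_1w_i(\varphi_1)+\dots+a_kw_i(\varphi_k)\ge b,$$
where the $a_j$ and $b$ are integers and the $\varphi_j$ are arbitrary formulas of $\mathcal L^P$. Equations and strict inequalities are abbreviations. We write $\mathit{Cert}_i(\varphi)$ for $w_i(\varphi)\ge1$. For $\varphi\in\mathcal L^K$, let $\varphi^C$ be the result of replacing each $K_i$ by $\mathit{Cert}_i$.

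Given a modal system $A$, the *probabilistic system* $A^P$ has the schemes and rules of $A$, with $K_i$ read as $\mathit{Cert}_i$ and with arbitrary formulas of $\mathcal L^P$ allowed in their instances. For each agent it also has:

**W1** $w_i(\varphi)\ge0$

**W2** $w_i(\mathit{true})=1$

**W3** $w_i(\varphi\wedge\psi)+w_i(\varphi\wedge\neg\psi)=w_i(\varphi)$

**W4** From $\varphi\Leftrightarrow\psi$ infer $w_i(\varphi)=w_i(\psi)$

**Ineq** Every disjunction of at most three $i$-weight formulas or their negations that is true for all real values of the terms $w_i(\varphi)$.

Up to propositional reasoning, **Ineq** includes the schemes by which [FHM90] axiomatizes linear inequalities. For example, adding two inequalities is an instance. The bound of three ensures that proofs can be checked in polynomial time. In measuring size, we charge each distinct weight formula for its terms and for the bits of its coefficients.

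Every $A$-proof of $\varphi$ gives an $A^P$-proof of $\varphi^C$ of essentially the same size. Our concern is the other direction. We say that $A$ *polynomially simulates* a probabilistic system if some polynomial-time algorithm converts every proof of a formula $\varphi^C$ in that system into an $A$-proof of $\varphi$.

## 4 An exponential speed-up

In this section $K$ and $w$ refer to one fixed agent. We use primitive propositions $p_i$, $q_j$, and $r_{ij}$ for $1\le i,j\le N$, and $g_{ij}$ for $1\le i\le N$ and $0\le j\le N$. Let $q_0$ be *true*.

Let $\mathit{Match}$ say that each row of $(r_{ij})$ has at least one true entry and each column has at most one. Thus it says that $r$ is a perfect matching. Let
$$V=\bigwedge_{j=0}^N\Big(q_j\Rightarrow\bigvee_i g_{ij}\Big)\wedge\bigwedge_{i,j}(g_{ij}\Rightarrow p_i)\wedge\bigwedge_{i,\ j\ne j'}\neg(g_{ij}\wedge g_{ij'}).$$
The $g_{ij}$ can be chosen to make $V$ true exactly when more of $p_1,\dots,p_N$ are true than of $q_1,\dots,q_N$. Define
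$$H_N=\Big(\mathit{Match}\wedge\bigwedge_{i,j}\big(r_{ij}\Rightarrow K(p_i\Rightarrow q_j)\big)\Big)\Rightarrow K\neg V.$$
This formula has $O(N^3)$ symbols and is valid in all structures. If the agent knows the implications along a perfect matching, then he knows that the true $p_i$ do not outnumber the true $q_j$. The difficulty for a modal proof is that he need not know which matching it is.

**Theorem 4.1:** *For every modal system $A$, the formula $H_N^C$ has an $A^P$-proof of size polynomial in $N$. The proof uses only propositional logic, **W1**–**W4**, and **Ineq**. It has no nested weight formulas, and its coefficients are $O(N^2)$.*

**Proof:** Write $v=w(V)$, $x_i=w(V\wedge p_i)$, and $y_j=w(V\wedge q_j)$. Monotonicity follows from **W1**, **W3**, and **W4**. The union bound and finite additivity follow by induction on the number of events. From the conjuncts of $V$ we therefore derive
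$$y_j\le\sum_i w(V\wedge g_{ij}),\qquad \sum_j w(V\wedge g_{ij})\le x_i.$$
Since $y_0=v$, adding these two at a time gives
$$v+\sum_{j=1}^N y_j\le\sum_{i=1}^N x_i.\tag{1}$$

Now reason propositionally under the antecedent of $H_N^C$ and the assumption $\neg\mathit{Cert}(\neg V)$. The latter gives $v>0$. Since $x_i\le y_j+1-w(p_i\Rightarrow q_j)$, we get $r_{ij}\Rightarrow x_i\le y_j$. We cannot sum these inequalities separately for each of the $N!$ matchings, so we round them first.

Let $X_i$ be the largest $c\in\{0,\dots,N\}$ such that $Nx_i\ge cv$, and define $Y_j$ from $y_j$ in the same way. These integers are computed by small Boolean circuits whose inputs are weight formulas. By **Ineq**, $r_{ij}$ implies $X_i\le Y_j$. Propositional arithmetic and $\mathit{Match}$ then give
$$\sum_iX_i\le\sum_{i,j}r_{ij}X_i\le\sum_{i,j}r_{ij}Y_j\le\sum_jY_j.$$

If $X_i=c$ then $Nx_i<(c+1)v$; for $c=N$ this uses $x_i\le v$ and $v>0$. If $Y_j=c$ then $Ny_j\ge cv$. By induction on $k\ge1$ we derive, for every $c\le N^2$,
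$$X_1+\dots+X_k=c\ \Rightarrow\ N(x_1+\dots+x_k)<(c+k)v,$$
$$Y_1+\dots+Y_k=c\ \Rightarrow\ N(y_1+\dots+y_k)\ge cv.$$
Each step has $N+1$ cases for the last summand, and each case adds two inequalities.

Finally, consider each pair $c\le d$ of possible values for $\sum X_i$ and $\sum Y_j$. In that case
$$N\sum_i x_i<(c+N)v\le(d+N)v\le N\sum_{j=1}^Ny_j+Nv,$$
which contradicts (1). ∎

The lower bound holds whenever a world is free to see an arbitrary subset of a large set of worlds. Let $G$ be a frame whose worlds are partitioned into sets $Y$ and $O$, where $O$ may be empty. For nonempty $Z\subseteq Y$, form $G_Z$ by adding a new world, the *root*, that sees exactly $Z\cup O$ and possibly itself. Whether the root sees itself is fixed along with $G$. All other agents have the identity relation. We call $A$ *flexible* if, for every finite nonempty $Y$, there is such a $G$ with $A$ valid in every $G_Z$.

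For KD, T, KD4, and S4, take the identity relation on $Y$, an empty $O$, and a reflexive root. For S4.2, add one reflexive world in $O$ that every world sees. For KD5, take the universal relation on $Y$, an empty $O$, and an irreflexive root. All six systems are therefore flexible.

We use Theorem 1 of [CGRSS25]: every monotone Boolean circuit deciding whether a bipartite graph with $N$ vertices on each side has a perfect matching has size at least $2^{N^{1/3-o(1)}}$.

**Theorem 4.2:** *If $A$ is flexible, then every $A$-proof of $H_N$ has at least $2^{N^{1/3-o(1)}}$ distinct lines, even if all instances of propositional tautologies are allowed as axioms.*

**Proof:** Fix a proof with $s$ distinct lines. Let $Y$ be the set of all truth assignments to the $p_i$, $q_j$, and $g_{ij}$, and choose $G$ by flexibility. Make $G$ a structure by giving each $y\in Y$ its own assignment. All remaining propositions, and all propositions at worlds of $O$, are false. Every line of the proof holds throughout $G$, since $G$ is a generated subframe of $G_Y$. Write $[\theta]$ for the set of worlds in $Y$ that satisfy $\theta$.

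Consider a line that is an instance of a scheme of $A$. Each subformula of the *scheme* beginning with $K$ becomes a formula $K\theta$ in that line. The resulting sets $[\theta]$ form the *group* of the line. The size of a group is bounded by a constant depending only on $A$.

For a bipartite graph $E\subseteq\{1,\dots,N\}^2$, let $\mathcal C(E)$ be the least family of subsets of $Y$ such that:

1. $Y\in\mathcal C(E)$, and $[p_i\Rightarrow q_j]\in\mathcal C(E)$ for all $(i,j)\in E$;
2. if $S_1,\dots,S_k,S$ lie in one group, $S_1,\dots,S_k\in\mathcal C(E)$, and $S_1\cap\dots\cap S_k\subseteq S$, then $S\in\mathcal C(E)$.

There are $O(s+N^2)$ relevant sets and $O(s)$ closure rules. Iterating the rules gives a monotone circuit of size $O((s+N^2)^2)$ that decides, given $E$, whether $[\neg V]\in\mathcal C(E)$. It suffices to show that this holds exactly when $E$ has a perfect matching.

Suppose $E$ has none. By Hall's theorem, some set $I$ of rows has fewer than $|I|$ neighbors. Choose $y\in Y$ that makes $p_i$ true exactly on $I$, makes $q_j$ true exactly on the neighbors of $I$, and satisfies $V$. Then $y$ lies in every set in clause 1, and hence in every member of $\mathcal C(E)$. So $[\neg V]\notin\mathcal C(E)$.

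Suppose $E$ has a perfect matching. We define truth at a formal point $\rho$. Let the $r_{ij}$ describe the matching, and let all other propositions be false. Boolean connectives are treated as usual, and the operators of other agents are ignored. Declare $K\theta$ true at $\rho$ if and only if $[\theta]\in\mathcal C(E)$, $\theta$ holds throughout $O$, and, in the case of a reflexive root, $\theta$ is true at $\rho$.

We claim that every line is true at $\rho$. Tautologies and modus ponens are immediate. Necessitation preserves truth because its premise holds throughout $G$ and at $\rho$.

For an axiom with group $\Gamma$, let $Z$ be the intersection of $Y$ and all members of $\Gamma\cap\mathcal C(E)$. The all-false assignment lies in every member of $\mathcal C(E)$, so $Z$ is nonempty. By clauses 1 and 2, a set $S\in\Gamma$ belongs to $\mathcal C(E)$ exactly when $Z\subseteq S$. Interpret each letter of the scheme in $G_Z$ by the truth values of the formula substituted for it, using $\rho$ for the root. By induction on subformulas of the scheme, truth at the root agrees with truth of the corresponding instances at $\rho$. The scheme is valid in $G_Z$, so the axiom is true at $\rho$.

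In particular $H_N$ is true at $\rho$. So is its antecedent, because $p_i\Rightarrow q_j$ holds on $O$ and at $\rho$. Hence $K\neg V$ is true at $\rho$, and $[\neg V]\in\mathcal C(E)$. ∎

## 5 Eliminating probabilities

We now show that the speed-up is never more than exponential, and that for many logics it is at most polynomial.

**Theorem 5.1:** *Let $A$ be any modal system. If $\varphi^C$ has an $A^P$-proof of size $s$, then $\varphi$ has an $A$-proof of size $2^{O(s)}$.*

**Theorem 5.2:** *Let $A$ be a modal system that, for some $k$, proves **4** and $\mathbf{BW}_k$ for every agent. Then $A$ polynomially simulates $A^P$.*

The other schemes of $A$ are arbitrary. They may, for example, relate different agents.

A weight formula says that a certain random variable has nonnegative expectation. For each such variable in the proof, we select an accessible world where it is nonzero, if there is one. Imagine giving these worlds weights proportional to $1,\varepsilon,\varepsilon^2,\dots$, with $\varepsilon$ infinitesimal. The sign of an expectation is then the sign at the first selected world where the variable is nonzero. Worlds selected later never change it, which allows us to deal with nested formulas one at a time. The main task is to describe the selected worlds by small modal formulas.

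Fix a proof of size $s$. List its weight formulas as $\alpha_1,\dots,\alpha_m$, each after those nested in it. We define a translation $\theta\mapsto\theta^*$ into $\mathcal L^K$ that fixes primitive propositions and commutes with $\neg$ and $\wedge$.

Suppose $\alpha_t$ is $\sum_ja_jw_i(\varphi_j)\ge b$. We say that the index $t$ *belongs to* agent $i$. Treating truth values as 0 and 1, put
$$f_t=\sum_ja_j\varphi_j^*-b.$$
Let $\mathit{pos}_t$ and $\mathit{neg}_t$ be the standard Boolean circuits in the $\varphi_j^*$ expressing $f_t>0$ and $f_t<0$. Put
$$\delta_t=\mathit{pos}_t\vee\mathit{neg}_t,\qquad\psi_{2t-1}=\mathit{pos}_t,\qquad\psi_{2t}=\mathit{neg}_t.$$
The formula $\alpha_t^*$ will be built from $\psi_1,\dots,\psi_{2t}$, so the definition is not circular.

For a set $T$ of indices and $\sigma\in\{-,0,+\}^T$, let $\mathit{sign}_\sigma$ say that $f_t$ has sign $\sigma_t$ for every $t\in T$. We need the following formulas to be provable, for each $t$ belonging to $i$ and each set $T$ of at most three such indices:

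**F1** $K_i\neg\delta_t\Rightarrow\alpha_t^*$

**F2** $\displaystyle \Diamond_i\bigvee_{t\in T}\delta_t\ \Rightarrow\ \bigvee_{\sigma\ne0}\Big(\Diamond_i\mathit{sign}_\sigma\wedge\bigwedge_{\sigma_t=+}\alpha_t^*\wedge\bigwedge_{\sigma_t=-}\neg\alpha_t^*\Big).$

**Lemma 5.3:** *Given $A$-proofs of **F1** and **F2**, we can construct in polynomial time $A$-derivations of the translations of all axioms and inferences of $A^P$ used in the proof. If its conclusion is $\varphi^C$, we can also construct a proof of $(\varphi^C)^*\Leftrightarrow\varphi$.*

**Proof:** From **F1** and **F2** with $T=\{t\}$ we get
$$K_i\neg\mathit{neg}_t\Rightarrow\alpha_t^*,\qquad(\Diamond_i\mathit{neg}_t\wedge K_i\neg\mathit{pos}_t)\Rightarrow\neg\alpha_t^*.\tag{2}$$
If $\alpha_t$ is $\mathit{Cert}_i(\theta)$, then $\mathit{pos}_t$ is refutable and $\mathit{neg}_t$ is equivalent to $\neg\theta^*$. So (2) gives
$$\mathit{Cert}_i(\theta)^*\Leftrightarrow K_i\theta^*.\tag{3}$$
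By replacement of equivalents, (3) takes care of the schemes and rules inherited from $A$. It also gives $(\varphi^C)^*\Leftrightarrow\varphi$.

For each inequality in **W1**–**W3**, the formula $\neg\mathit{neg}_t$ has a short propositional proof. The same is true for **W4**, given the translated premise. Necessitation and (2) then yield $\alpha_t^*$.

An instance of **Ineq** says that a system
$$f_t\ge0\quad(t\in T_+),\qquad f_t<0\quad(t\in T_-)$$
has no real solution, where for the moment we regard $f_t$ as an affine function of the terms $w_i(\varphi_j)$. We may assume that $T_+$ and $T_-$ are disjoint. By Motzkin's transposition theorem, there are nonnegative integers $\lambda_0,\lambda_t$, computable in polynomial time, such that
$$\lambda_0+\sum_{t\in T_+}\lambda_tf_t-\sum_{t\in T_-}\lambda_tf_t=0\tag{4}$$
identically, and either $\lambda_0>0$ or $\lambda_t>0$ for some $t\in T_-$. Discard the indices with $\lambda_t=0$, and let $T=T_+\cup T_-$. With truth values in place of the terms, (4) has a short propositional proof.

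Assume $\alpha_t^*$ for $t\in T_+$ and $\neg\alpha_t^*$ for $t\in T_-$. We derive a contradiction in two cases.

Suppose $K_i\neg\bigvee_{t\in T}\delta_t$. If $T_-$ is nonempty, this contradicts **F1**. Otherwise $\lambda_0>0$, so (4) proves $\bigvee_{t\in T}\delta_t$, and we contradict **D**.

Suppose instead $\Diamond_i\bigvee_{t\in T}\delta_t$. Then **F2** gives $\Diamond_i\mathit{sign}_\sigma$ for some nonzero $\sigma$ that is nonnegative on $T_+$ and nonpositive on $T_-$. Such a sign pattern makes the left side of (4) positive. Thus $\neg\mathit{sign}_\sigma$ is provable, and necessitation gives the contradiction. ∎

Next we say what it means to select a world. For $J\subseteq\{1,\dots,2m\}$ and $\pi\in\{0,1\}^J$, write $\psi_J=\pi$ for the conjunction saying that each $\psi_j$ with $j\in J$ has truth value $\pi_j$. We use the same notation for other sequences of formulas.

A *witness* for an index $t$ belonging to $i$ is a sequence of formulas $b_{t,1},\dots,b_{t,2m}$, where $b_{t,l}$ is built from $\delta_t,\psi_1,\dots,\psi_l$, together with $A$-proofs of
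$$\big(\Diamond_i\delta_t\wedge(b_{t,J}=\pi)\big)\Rightarrow\Diamond_i\big(\delta_t\wedge(\psi_J=\pi)\big)\qquad\text{for all }|J|\le6\text{ and all }\pi.\tag{5}$$
Informally, $b_{t,l}$ reports the value of $\psi_l$ at the selected world.

For indices $u,t$ belonging to $i$, let
$$\mathit{hit}_{u,t}=\Diamond_i\delta_u\wedge(b_{u,2t-1}\vee b_{u,2t}).$$
With $u$ and $u'$ ranging over indices belonging to $i$, define
$$\alpha_t^*=\neg\bigvee_{u\le t}\Big(\mathit{hit}_{u,t}\wedge b_{u,2t}\wedge\bigwedge_{u'<u}\neg\mathit{hit}_{u',t}\Big).\tag{6}$$
This is built from $\psi_1,\dots,\psi_{2t}$, as promised.

**Lemma 5.4:** *With definition (6), **F1** and **F2** have polynomial-size derivations from (5).*

**Proof:** By (5) with $J=\{2t-1,2t\}$, we have
$$\mathit{hit}_{u,t}\Rightarrow\Diamond_i\delta_t,\qquad\Diamond_i\delta_t\Rightarrow\mathit{hit}_{t,t}.\tag{7}$$
The first implication gives **F1**.

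Assume the antecedent of **F2**. By (7), $\mathit{hit}_{u,t}$ holds for some $u$ and some $t\in T$. Distinguish cases according to the least such $u$, and according to the values of $b_{u,2t-1}$ and $b_{u,2t}$ for $t\in T$. By (5), these values describe a sign pattern $\sigma$ with $\Diamond_i\mathit{sign}_\sigma$, and $\sigma\ne0$ by the choice of $u$.

If $\sigma_t\ne0$, then $u$ is the least index with $\mathit{hit}_{u,t}$. By (7) we also have $\mathit{hit}_{t,t}$, so $u\le t$. Hence (6) makes $\alpha_t^*$ true if $\sigma_t=+$ and false if $\sigma_t=-$. ∎

It remains to construct witnesses. Fix $t$ and its agent, and write $\delta$ for $\delta_t$. We will choose an integer $\kappa\ge6$ and formulas $\delta^0=\delta,\delta^1,\dots,\delta^{2m}$, each provably implying the previous one. Here $\delta^l$ is built from $\delta,\psi_1,\dots,\psi_l$. For a sequence $c=(c_1,\dots,c_l)$ of formulas, put
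$$\mathit{Poss}_l(c)=\bigwedge_{\substack{J\subseteq\{1,\dots,l\}\\|J|\le\kappa}}\ \bigwedge_{\pi\in\{0,1\}^J}\Big((c_J=\pi)\Rightarrow\Diamond\big(\delta^l\wedge(\psi_J=\pi)\big)\Big).$$
In particular, $\mathit{Poss}_0$ is equivalent to $\Diamond\delta$. Suppose that we can prove the extension property
$$\mathit{Poss}_{l-1}(c)\Rightarrow\big(\mathit{Poss}_l(c,\mathit{false})\vee\mathit{Poss}_l(c,\mathit{true})\big).\tag{8}$$
Define $b_{t,l}=\mathit{Poss}_l(b_{t,1},\dots,b_{t,l-1},\mathit{true})$. Induction on $l$ gives
$$\Diamond\delta\Rightarrow\mathit{Poss}_l(b_{t,1},\dots,b_{t,l}),$$
and the case $l=2m$ gives (5).

To obtain (8), it is enough to prove
$$\big(\mathit{Poss}_{l-1}(c)\wedge(c_I=\pi)\big)\Rightarrow\Diamond\big(\delta^l\wedge(\psi_I=\pi)\big)\tag{9}$$
for all $I\subseteq\{1,\dots,l-1\}$ with $|I|\le2\kappa$ and all $\pi$. Indeed, suppose that the two disjuncts of (8) fail at sets $J$ and $J'$. Apply (9) with $I=(J\cup J')\setminus\{l\}$, and split its conclusion according to the value of $\psi_l$. One value contradicts the failure at $J$, and the other contradicts the failure at $J'$. This is a case analysis over $J$, $J'$, and $\pi$.

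**Proof of Theorem 5.1:** Take $\kappa=\max(2m,6)$ and $\delta^l=\delta$ for all $l$. Then (9) follows from a single conjunct of $\mathit{Poss}_{l-1}(c)$. There are $2^{O(m)}$ sets and patterns, and $m\le s$. Lemmas 5.3 and 5.4 finish the proof. ∎

**Proof of Theorem 5.2:** Take $\kappa=\max(k,6)$, so that there are only polynomially many sets and patterns. Write $K^+\theta$ for $\theta\wedge K\theta$, and $\Diamond^+\theta$ for $\theta\vee\Diamond\theta$. With $D=\delta^{l-1}$, define
$$\delta^l=D\wedge\Big[\Big(\psi_l\wedge K^+\big(D\Rightarrow\Diamond^+(D\wedge\psi_l)\big)\Big)\vee K^+(D\Rightarrow\neg\psi_l)\Big].$$
Each step adds a constant number of subformulas. Say that $\psi$ is *stable on* $\gamma$ if the formulas
$$(\gamma\wedge\psi)\Rightarrow K(\gamma\Rightarrow\psi),\qquad(\gamma\wedge\neg\psi)\Rightarrow K(\gamma\Rightarrow\neg\psi)$$
hold everywhere. We check three facts in transitive structures satisfying the frame condition for $\mathbf{BW}_k$.

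(a) *$D\Rightarrow\Diamond^+\delta^l$ holds everywhere.* Let $y$ satisfy $D$, and consider the $D$-worlds equal to $y$ or seen by $y$. If one of them satisfies $K^+(D\Rightarrow\neg\psi_l)$, then it satisfies $\delta^l$. Otherwise they all satisfy $\Diamond^+(D\wedge\psi_l)$. In that case one of them satisfies $\psi_l$, and by transitivity it satisfies the first disjunct in $\delta^l$.

(b) *$\psi_l$ is stable on $\delta^l$.* A $\delta^l$-world satisfies the first disjunct if $\psi_l$ is true there, and the second if it is false. A world of either kind cannot see a world of the other kind.

(c) *If $\psi_j$ is stable on $D$ for every $j\in I$, then the following holds everywhere:*
$$\bigwedge_{J\subseteq I,\ |J|\le\kappa}\Diamond\big(D\wedge(\psi_J=\pi_J)\big)\ \Rightarrow\ \Diamond\big(D\wedge(\psi_I=\pi)\big).$$
Of two $D$-worlds with different values of $\psi_I$, neither sees the other. Hence at most $k$ values occur among the $D$-worlds seen from any given world. If none of them is $\pi$, choose for each a coordinate where it differs from $\pi$. The set $J$ of these coordinates falsifies the antecedent.

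For $|I|\le2\kappa$, these facts involve a bounded number of formulas and take finitely many forms. Lemma 2.1 therefore supplies derivations of constant size. From (b) and the implications $\delta^{l-1}\Rightarrow\delta^j$, we derive that each $\psi_j$ with $j<l$ is stable on $D$. By (c), the antecedent of (9) implies $\Diamond(D\wedge(\psi_I=\pi))$. By (a), stability, and transitivity, this implies $\Diamond(\delta^l\wedge(\psi_I=\pi))$, which is one more application of Lemma 2.1.

This proves (9). All formulas and derivations are constructed in polynomial time, so Lemmas 5.3 and 5.4 give the theorem. ∎

## 6 Miller's principle

An agent who knows his own probability function satisfies more than the KD45 axioms for certainty. He satisfies the *uniformity* axiom of [FH94]:

**U** $\theta\Rightarrow\mathit{Cert}_i(\theta)$, where $\theta$ is an $i$-weight formula or its negation.

We may also want agent $h$ to defer to agent $i$, as a common prior defers to each posterior. Let $\alpha$ be $\sum_ja_jw_i(\varphi_j)\ge b$, and let $\beta$ be a Boolean combination of $i$-weight formulas. Write $\alpha[h|\beta]$ for
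$$\sum_ja_jw_h(\varphi_j\wedge\beta)-b\,w_h(\beta)\ge0.$$
This is $\alpha$ for the probability of $h$ conditional on $\beta$, with the denominator cleared. Consider the schemes

**M1** $\mathit{Cert}_h(\beta\Rightarrow\alpha)\Rightarrow\alpha[h|\beta]$

**M2** $\big(\mathit{Cert}_h(\beta\Rightarrow\neg\alpha)\wedge\neg\mathit{Cert}_h(\neg\beta)\big)\Rightarrow\neg\alpha[h|\beta]$.

Taking $\beta$ to say that $w_i(\varphi)$ lies in a closed rational interval, **M1** gives Miller's principle. Adding conjuncts to $\beta$ gives Gaifman's stronger form [Gai86]. The scheme **M2** is the version for strict inequalities.

These schemes have qualitative consequences. Clearly **U** gives **4** and **5**. With $\alpha=\mathit{Cert}_i(\varphi)$, taking $\beta=\alpha$ in **M1** and $\beta=\neg\alpha$ in **M2** gives the two parts of $\mathbf{Def}(h,i)$. A modal system must prove these consequences if it is to simulate the schemes at all. Nothing more is needed.

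**Theorem 6.1:** *Let $A$ be a modal system that proves **4** and **5** for every agent. Extend $A^P$ by **U** for every agent, and by **M1** and **M2** for any pairs $(h,i)$ such that $A$ proves $\mathbf{Def}(h,i)$. Then $A$ polynomially simulates the resulting system.*

**Proof:** We keep the notation preceding Lemma 5.3, but change the translation so that all agents rank worlds in the same way, lexicographically by $\psi_1,\psi_2,\dots$. For an agent $i$ and a formula $\gamma$, now put
$$\gamma^0=\gamma,\qquad\gamma^l=\gamma^{l-1}\wedge\big(\psi_l\vee\neg\Diamond_i(\gamma^{l-1}\wedge\psi_l)\big).$$
In a KD45 structure, every world in $\mathcal K_i(x)$ sees exactly $\mathcal K_i(x)$. On that set, step $l$ keeps the worlds satisfying $\psi_l$ if there are any, and otherwise changes nothing. By Lemma 2.1, there are short proofs of
$$\Diamond_i\gamma^{l-1}\Rightarrow\Diamond_i\gamma^l,\qquad K_i(\gamma^l\Rightarrow\psi_l)\vee K_i(\gamma^l\Rightarrow\neg\psi_l).\tag{10}$$

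For $t$ belonging to $i$, form $\delta_t^l$ using agent $i$, and define
$$\alpha_t^*=K_i(\delta_t^{2t}\Rightarrow\mathit{pos}_t).$$
Then **F1** is immediate. Let $L=2m$. Since $\psi_{2t-1}=\mathit{pos}_t$, (10) gives
$$\Diamond_i(\delta_t^L\wedge\mathit{pos}_t)\Rightarrow\alpha_t^*,\qquad\Diamond_i(\delta_t^L\wedge\mathit{neg}_t)\Rightarrow\neg\alpha_t^*.\tag{11}$$

For **F2**, let $\gamma=\bigvee_{t\in T}\delta_t$. For $t\in T$ we prove by induction on $l$ that
$$\Diamond_i(\delta_t\wedge\gamma^l)\Rightarrow K_i\big(\delta_t^l\Leftrightarrow(\delta_t\wedge\gamma^l)\big).\tag{12}$$
The case $l=0$ is clear. For the step, assume the antecedent. If some accessible world satisfies $\gamma^{l-1}\wedge\psi_l$, then the antecedent and the inductive hypothesis provide one satisfying $\delta_t^{l-1}\wedge\psi_l$. So both sets are intersected with $\psi_l$. Otherwise neither set changes. Lemma 2.1 turns this step into a derivation of constant size.

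Now $\Diamond_i\gamma$ implies $\Diamond_i(\gamma^L\wedge\mathit{sign}_\sigma)$ for some $\sigma\ne0$, by (10). Whenever $\sigma_t\ne0$, (12) and (11) give $\alpha_t^*$ the value required by **F2**. Lemma 5.3, including (3), therefore applies.

The translation of **U** follows from (3), **4**, and **5**, since $\alpha_t^*$ begins with $K_i$.

For **M1** and **M2**, let $\alpha=\alpha_t$ and $\alpha[h|\beta]=\alpha_u$. Propositional arithmetic gives
$$\mathit{pos}_u\Leftrightarrow(\mathit{pos}_t\wedge\beta^*),\qquad\mathit{neg}_u\Leftrightarrow(\mathit{neg}_t\wedge\beta^*).$$
Since $\beta^*$ is a Boolean combination of formulas beginning with $K_i$, induction on that combination gives a short proof of $\beta^*\Rightarrow K_i\beta^*$. We prove by induction on $l$ that
$$K_h\Big(\delta_u^l\Rightarrow\big(\delta_t^l\wedge K_i(\delta_t^l\Rightarrow\delta_u^l)\big)\Big).\tag{13}$$
The case $l=0$ follows from the preceding remarks. For the step, let $y\in\mathcal K_h(x)$ satisfy $\delta_u^l$. By $\mathbf{Def}(h,i)$, we have $y\in\mathcal K_i(y)\subseteq\mathcal K_h(x)$. There are two cases.

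- Some world of $\mathcal K_h(x)$ satisfies $\delta_u^{l-1}\wedge\psi_l$. Then $y$ satisfies $\psi_l$, and by the inductive hypothesis it satisfies $\delta_t^{l-1}$. So $\delta_u^{l-1}$ on $\mathcal K_h(x)$ and $\delta_t^{l-1}$ on $\mathcal K_i(y)$ are both intersected with $\psi_l$.
- No world of $\mathcal K_h(x)$ satisfies $\delta_u^{l-1}\wedge\psi_l$. By the inductive hypothesis, no world of $\mathcal K_i(y)$ satisfies $\delta_t^{l-1}\wedge\psi_l$. So neither set changes.

In both cases (13) is preserved, and Lemma 2.1 again applies.

By (13) and (11), any $y\in\mathcal K_h(x)$ satisfying $\delta_u^L$ satisfies $\beta^*$, and
$$\alpha_u^*\text{ holds at }x\iff\mathit{pos}_t\text{ holds at }y\iff\alpha_t^*\text{ holds at }y.\tag{14}$$

Suppose the translated antecedent of **M1** holds at $x$. If there is such a $y$, then (14) gives $\alpha_u^*$. If there is none, then (10) and **F1** give $\alpha_u^*$.

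Suppose the translated antecedent of **M2** holds at $x$. Then some world of $\mathcal K_h(x)$ satisfies $\beta^*\wedge\neg\alpha_t^*$. By **F1** and $\beta^*\Rightarrow K_i\beta^*$, that world satisfies $\Diamond_i(\delta_t\wedge\beta^*)$. Hence $\Diamond_h\delta_u$ holds at $x$. By (10) there is such a $y$, and (14) gives $\neg\alpha_u^*$.

These last two arguments involve a bounded number of formulas, so Lemma 2.1 converts them into derivations. ∎

Introspection is essential here. Consider one agent. Let every world in a set $Y$ give probability 1 to itself, and let a root have any distribution on $Y$. At each world of $Y$, the value of $w(\varphi)$ is the truth value of $\varphi$, so Miller's principle holds everywhere in this frame. (The frame is not uniform if the root's support has two or more worlds. Thus the implication from Miller's principle to uniformity in Theorem 7.1 of [Hal89] needs qualification; see also [Sam97].) The supports of these frames are frames $G_Z$ as in Section 4. Consequently every modal system that is sound for all frames satisfying Miller's principle is flexible. A failure of introspection at a single world of probability 0 is enough for an exponential speed-up.

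## 7 Classifying the systems

A subset $W$ of a transitive frame is *cofinal* if every world seen from $W$ belongs to $W$ or sees a member of $W$. A *cofinal subframe logic* is the logic of a class of transitive frames closed under restriction to cofinal subsets [Zak96]. Examples are KD4, S4, S4.2, S4.3, KD45, and S5. A logic has *finite depth* if it is the logic of a class of finite transitive frames with a common bound on the length of chains of clusters.

**Theorem 7.1:** *Let $A$ be the union of consistent one-agent modal systems $A_1,\dots,A_n$, one for each agent. Suppose that each $A_i$ axiomatizes KD, T, KD5, or an extension of KD4 that is a cofinal subframe logic or has finite depth.*

1. *If every $A_i$ proves **4** and some $\mathbf{BW}_k$, then $A$ polynomially simulates $A^P$.*
2. *Otherwise, for some agent, the formulas $H_N^C$ have polynomial-size $A^P$-proofs, while every $A$-proof of $H_N$ has at least $2^{N^{1/3-o(1)}}$ lines.*

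**Proof:** Part 1 is Theorem 5.2. For part 2, note that each $A_j$ is valid in some serial frame. It is therefore valid in its bounded morphic image, the single reflexive world, and so in every frame with the identity relation. By Theorems 4.1 and 4.2, it suffices to show that an $A_i$ failing the condition of part 1 is flexible. We did this for KD, T, and KD5 in Section 4. So suppose that $A_i$ contains KD4 and proves no $\mathbf{BW}_k$.

We first find, for arbitrarily large $k$, a transitive frame validating $A_i$ of the following form. It consists of a world $x$, worlds $u_1,\dots,u_k$ none of which sees another, and a set $R$ of further worlds that see no $u_j$. The world $x$ sees all the others, and none of them sees $x$.

For a cofinal subframe logic, take a frame in the class refuting $\mathbf{BW}_{k-1}$, with $k\ge2$. This supplies $x$ and the $u_j$. Let $R$ consist of the other worlds seen by $x$ that see no $u_j$. The set $\{x,u_1,\dots,u_k\}\cup R$ is cofinal, and by transitivity it has the required form.

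For a logic of finite depth, a bound on the number of immediate successors of a cluster would give a bound on width. So some frame in the class has a cluster with $k$ immediate successor clusters, where $k$ is as large as we like. Take the subframe it generates, and collapse each cluster to a world.

In either case the frame is serial, so each $u_j$ is of one of three kinds. It sees only itself, or it is reflexive and sees into $R$, or it is irreflexive and sees into $R$. Keep the $u_j$ of the most frequent kind. The remaining $u_j$, together with $R$, form a set closed under accessibility. If this set is nonempty, collapse it to one reflexive world. This is a bounded morphism, so $A_i$ remains valid.

The result is a *fork*: a root, at least $k/3$ leaves of one kind, and possibly one reflexive top world that all worlds see. (For leaves of the first kind, the collapsed world is just another leaf.) There are six types of fork, according to the kind of the leaves and the reflexivity of the root. So one type occurs with arbitrarily many leaves. Merging leaves is a bounded morphism, and hence $A_i$ is valid in all finite forks of that type.

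Now let $Y$ be the leaves of such a fork, and let $O$ consist of its top, if it has one. Every point-generated subframe of $G_Z$ is a generated subframe of a fork of the same type. Thus $A_i$ is flexible. ∎

**Corollary 7.2:** *Among the seven logics of certainty covered by Theorem 5.2 of [Hal89], probabilities give an exponential speed-up for KD, T, KD4, S4, and KD5, and at most a polynomial speed-up for KD45 and S5.*

## 8 Conclusions

Adding linear reasoning about probabilities to a modal system yields no new theorems about certainty, but it can make proofs exponentially shorter. The gain comes from the fact that probabilities can be added and compared at the actual world, using information that the agent himself may lack. If the agent is fully introspective, or more generally if his logic is transitive and of bounded width, small modal formulas can describe enough of the worlds he considers possible to do the same work.

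Several questions remain. For flexible systems, the worst-case cost of eliminating probabilities from a proof of size $s$ lies between $2^{s^{\Omega(1)}}$ and $2^{O(s)}$, and we have not determined the exponent. Our classification omits symmetric logics such as KTB. It also omits transitive logics of bounded branching and unbounded width, for which the separations in [Jer20] are conditional. Finally, our elimination theorems concern linear inequalities. We do not know whether products of probabilities, and with them arguments from independence, can shorten proofs about the certainties of introspective agents superpolynomially.
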